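# Learning Identifiable Structures Approximately Is Enough to Fit the Data: A Stable Verma–Pearl Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Two directed acyclic graphs (DAGs) with the same skeleton and v-structures define the same statistical model. The supervised causal learning method SiCL rests on this theorem: it trains a network to predict a skeleton matrix and a v-tensor. A trained network gets some entries wrong, and the theorem then says nothing. In this paper, we determine how much a wrong entry can cost.

We first show that graphs on $d$ nodes whose labels differ in one entry can be $d/4$ local modifications apart, even when moves within an equivalence class are free. We then prove that their fit is nevertheless close. For every distribution on binary variables, its Kullback–Leibler distances to the two models differ by at most one bit per wrong edge or v-structure. They also differ by at most two bits per node pair needed to cover these errors. Both constants are optimal, neither depends on dimension or degree, and both bounds extend to general discrete and continuous variables.

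It follows that the training loss of SiCL bounds the misfit of a suitably decoded DAG. Decoding arbitrary labels with a constant cost per error is as hard as approximating directed feedback vertex set. With one output score per node, sorting suffices.

## 1 Introduction

The goal of causal discovery is to recover a graph from observations of its variables. Supervised Causal Learning (SCL) trains a predictor for this task on simulated data. Zhang et al. (2025) observed that predicting directed edges independently is biased, because their directions need not be identifiable. Their method, SiCL, predicts the skeleton and the v-structures, with one cross-entropy term per entry. By the theorem of Verma and Pearl (1990) and Frydenberg (1990), a perfect prediction identifies the true model.

We ask what an *almost* perfect prediction guarantees. There are two difficulties.

First, an error need not stay where it is made. Consider

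$$G:\ a\to c\leftarrow p,\quad p\to b\leftarrow c,\qquad\qquad G':\ a\to b\to p,\quad a,b,p\to c .$$

The graph $G'$ has the same v-structures as $G$, all of its adjacencies, and one extra edge. This looks harmless. Yet $G'$ asserts $X_a\perp X_p\mid X_b$, which $G$ does not imply. In larger graphs, one such error can force a constant fraction of all parent sets to change.

Second, the predicted entries may not come from any DAG. They must be turned into one, and this step may add errors of its own.

We resolve the first difficulty with a stable form of the Verma–Pearl theorem. If two DAGs differ in $s$ adjacencies and $t$ v-structures, then

$$\bigl|\mathrm{KL}(P\|G)-\mathrm{KL}(P\|G')\bigr|\le (s+t)\log q$$

for every distribution $P$ whose variables take at most $q$ values. Here $\mathrm{KL}(P\|G)$ is the divergence from $P$ to the model of $G$. One error may corrupt many terms of the likelihood, but these terms can be arranged so that the corruptions telescope. The same argument shows that arbitrarily many errors sharing a node pair cost no more than $2\log q$ together. We then use this stronger fact to address the second difficulty.

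## 2 Background and Related Work

Let $P$ be the law of $(X_1,\dots,X_d)$, with a density with respect to a product measure. We identify variables with nodes and write $I(A;B\mid C)$ for conditional mutual information. Logarithms are in base 2. Put

$$\beta_v=I(v;[d]\setminus\{v\}),\qquad \beta=\max_v\beta_v ,$$

and assume $\beta<\infty$. If each variable takes at most $q$ values, then $\beta\le\log q$. For Gaussian $P$, we have $\beta_v=-\frac12\log(1-R_v^2)$, where $R_v$ is the multiple correlation of $X_v$ with the other variables.

For a DAG $G$, let $\mathrm{KL}(P\|G)$ be the minimum of $\mathrm{KL}(P\|Q)$ over all $Q$ that are Markov to $G$. The minimizer is the product of the conditionals of $P$ along $G$, which gives the standard identity (Koller and Friedman, 2009)

$$\mathrm{KL}(P\|G)=\mathrm{KL}\Bigl(P\,\Big\|\prod_vP_v\Bigr)-\Phi(G),\qquad \Phi(G)=\sum_v I\bigl(v;\mathrm{pa}_G(v)\bigr).\tag{1}$$

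An *unshielded triple* (UT) is an induced path $i-k-j$ in the skeleton. It is a *v-structure* if it is oriented $i\to k\leftarrow j$. The *v-tensor* lists the v-structures. A Markov equivalence class (MEC) is drawn as a completed partially directed acyclic graph (CPDAG), in which an edge is directed when all members agree on its direction.

For two DAGs $G,G'$ on $[d]$, an *error* is a pair adjacent in exactly one of them, or a v-structure of exactly one of them. We write $s$ and $t$ for the numbers of errors of these two kinds. A *cover* is a set $F$ of node pairs such that the node set of every error contains a member of $F$. The *cover number* $\tau$ is the least size of a cover.

Clearly $\tau\le s+t$, and the gap can be large. If one node has all others as parents and there are no further edges, reversing one edge gives $t=d-2$ and $\tau=1$.

**Remark.** Our results concern the observational distribution and its conditional independences. No such bound holds for edge directions. Take $a\to v_1\leftarrow b$ followed by a directed path $v_1\to v_2\to\cdots$, and reverse the edge at $b$. Then $s+t=1$, but one CPDAG is fully directed and the other fully undirected.

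### 2.1 Related Work

Chickering (1995) proved that equivalent DAGs are connected by reversals of *covered* edges, that is, edges $u\to v$ with $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. Kočka et al. (2001) and Chickering (2002) studied exact inclusion between models. Studený et al. (2010) encoded an MEC by its characteristic imset, in which scores such as $\Phi$ are linear. That linear formula involves exponentially many coordinates, whereas our bounds use only pairs and triples.

The closest work is the model-oriented distance of Taeb et al. (2025). For CPDAGs, it counts the edge insertions and deletions between two classes when equivalence moves are free. They bound it from below by counting operations on pairs that remove mismatched v-structures, and Kang et al. (2026) use a related covering argument. Our $\tau$ belongs to this family of lower bounds. By (1), the model-oriented distance times $\beta$ bounds the difference in fit. We show that this distance can be replaced by $2\tau$, which may be smaller by a factor of order $d$. We know of no earlier bound on fit in terms of $s+t$ or $\tau$ that is independent of dimension and degree.

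Other work treats different kinds of error. Wahl and Runge (2025) compare graphs by counting separation statements. Kenig (2021) bounds the violation of a d-separation by the violations of the defining independences of the same graph. Harviainen et al. (2026) study exact recovery from an unreliable independence oracle.

Orienting predicted adjacencies by a node order is an existing device (Charpentier et al., 2022; Thompson et al., 2026). The latter paper trains it on directed edges. Section 4.3 combines it with the identifiable labels of SiCL.

## 3 Limitations of Edge-by-Edge Repair

The natural way to bound $\Phi(G)-\Phi(G')$ is to transform one graph into the other. Equivalence moves cost nothing, and replacing one parent set costs at most $\beta$. One might also hope that omitting a weak edge costs little, where the *strength* of a pair is

$$w(\{u,v\})=\max_{Z\subseteq[d]\setminus\{u,v\}}I(u;v\mid Z).$$

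One example defeats both ideas. Take nodes $a,b$ and a complete DAG on further nodes, in the order $p_1,c_1,\dots,p_r,c_r$. Add $a\to c_i$ for every $i$.

- In $G_r$, add $a\to b$ and make $b$ a parent of every $p_i$ and $c_i$.
- In $G'_r$, make $b$ a child of every $p_i$ and $c_i$.

**Proposition 3.1.** *The graphs $G_r,G'_r$ have $d=2r+2$ nodes, $s=1$ and $t=0$. Moreover:*

1. *Every transformation of $G_r$ into $G'_r$ by equivalence moves and replacements of single parent sets uses at least $d/4$ replacements.*
2. *There is a discrete $P$, Markov to $G_r$, with $w(\{a,b\})=1$ and $\mathrm{KL}(P\|G'_r)=r$.*

The proof is in Appendix A2. It shows that any argument paying separately for each local modification loses a factor of order $d$.

## 4 The Stable Verma–Pearl Theorem

### 4.1 Overall Guarantee

**Theorem 4.1.** *For all DAGs $G,G'$ on $[d]$ and every $P$,*

$$\bigl|\mathrm{KL}(P\|G)-\mathrm{KL}(P\|G')\bigr|\ \le\ \beta\cdot\min\{s+t,\ 2\tau\}.$$

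The distribution need not be Markov or faithful to either graph. The proof is in Appendix A1. It splits each term of $\Phi(G)$ into pieces, one for each edge whose endpoints are ordered differently in the two graphs. Each piece is handed to the other endpoint of its edge, and the pieces received by a node are merged into a term of $\Phi(G')$. A pair in the cover is charged once for splitting and once for merging.

We record three consequences.

**Structural Hamming distance.** Let SHD be the number of pairs on which the two CPDAGs differ. These pairs form a cover, because a v-structure can be read from the status of its three pairs in the CPDAG. The difference in fit is therefore at most $2\beta\cdot\mathrm{SHD}$.

**Likelihood.** Apply the theorem to an empirical distribution. On every dataset with $n$ rows and at most $q$ values per variable, the maximized log-likelihoods of $G$ and $G'$ differ by at most $n\min\{s+t,2\tau\}\log q$.

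**Conditional independence.** Suppose $P$ is Markov to $G$, and $C$ d-separates $A$ from $B$ in $G'$. Then

$$I(A;B\mid C)\le\beta\min\{s+t,2\tau\},$$

whatever the sizes of the three sets. Indeed, $I(A;B\mid C)$ is the least divergence from $P$ to a distribution satisfying this independence, and every distribution Markov to $G'$ satisfies it.

### 4.2 Learning Targets

By Proposition 3.1, the constant $\beta$ cannot be replaced by the strengths of the errors. A small change of target makes such a replacement possible.

For a set $T$, let $\chi_G(T)=1$ if some node of $T$ has all other nodes of $T$ as parents, and let $\chi_G(T)=0$ otherwise. This is the characteristic imset of Studený et al. (2010). On pairs it is the skeleton. On triples it marks the v-structures *and the triangles*. Define the strength of a triple by

$$w(\{p,u,v\})=\max_{Z\subseteq[d]\setminus\{p,u,v\}}\bigl|I(u;v\mid Z\cup\{p\})-I(u;v\mid Z)\bigr| .$$

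By the chain rule, this is symmetric in the three nodes. It is at most the strength of each of the three pairs.

**Theorem 4.2.** *For all DAGs $G,G'$ on $[d]$ and every $P$,*

$$\bigl|\mathrm{KL}(P\|G)-\mathrm{KL}(P\|G')\bigr|\le\sum_{|T|\in\{2,3\},\ \chi_G(T)\ne\chi_{G'}(T)}w(T).$$

The proof is in Appendix A1.4. When the skeletons agree, the sum runs exactly over the wrong v-structures. In Proposition 3.1, it also includes the $r$ triangles $\{a,b,c_i\}$, which the v-tensor does not record.

### 4.3 Post-Processing

Suppose a network outputs a probability $S_{ij}=S_{ji}$ for each pair, and a probability $U_{kij}=U_{kji}$ for each possible v-structure $i\to k\leftarrow j$. Thresholding at $1/2$ gives a skeleton $\hat S$ and labels $\hat V$ on its UTs. Let $G$ be the true DAG. A UT is *common* if it is a UT of both $\hat S$ and $G$, with the same center.

Let $e$ count the pairs on which $\hat S$ is wrong and the common UTs on which $\hat V$ is wrong. Let $\mathcal L$ be the binary cross-entropy, summed over all pairs and common UTs. This is at most the summed SiCL loss, whether that loss is masked by the true UTs or by the predicted ones. Each wrong label costs at least one bit, so $e\le\mathcal L$.

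A *decoder* maps $(\hat S,\hat V)$ to an acyclic orientation $\hat G$ of $\hat S$. Keeping the skeleton rules out the trivial answer of a complete DAG.

**Theorem 4.3.**

1. *There is a decoder with $\mathrm{KL}(P\|\hat G)\le4\beta e\le4\beta\mathcal L$ for every $G$ and every $P$ Markov to $G$.*
2. *Suppose a polynomial-time decoder always achieves $\mathrm{KL}(P\|\hat G)\le Ce$ for every $G$ and every binary $P$ Markov to $G$. Then minimum directed feedback vertex set has a polynomial-time $(2C+2)$-approximation.*
3. *Suppose the network outputs one score $\theta_v$ per node and sets*
$$U_{kij}=\frac{\exp\theta_k}{\exp\theta_i+\exp\theta_j+\exp\theta_k}.$$
*Orient $\hat S$ along any ordering of the nodes by nondecreasing score. Then $\mathrm{KL}(P\|\hat G)\le4\beta\mathcal L$ for every $P$ Markov to $G$. Moreover, scores that depend only on the MEC of $G$, equivariantly under relabeling, can make the v-structure loss arbitrarily small.*

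The proof is in Appendix A3. Under the Unique Games Conjecture, directed feedback vertex set is NP-hard to approximate within any constant (Svensson, 2013). A recent preprint states this without the conjecture (OpenAI, 2026).

Part 3 avoids this obstacle by restricting the output. It uses $d$ scores in place of a free third-order tensor and keeps the identifiable labels. Its result is always a DAG, so no conflicts have to be resolved.

## 5 Sharpness

### 5.1 Optimality of the Constants

Let $\xi,\eta$ be independent fair bits, and put $\sigma=\xi\oplus\eta$. In each row below, $P$ is Markov to $G$ and $\beta=1$. Hence $\mathrm{KL}(P\|G')=\Phi(G)-\Phi(G')$.

| Error | $G$ | $G'$ | Variables | $\Phi(G),\Phi(G')$ |
|---|---|---|---|---|
| One missing edge | $a\to b$ | no edge | $a=b=\xi$ | $1,\ 0$ |
| One extra edge | as in Section 1 | as in Section 1 | $a=\xi,\ p=\eta,\ b=c=\sigma$ | $2,\ 1$ |
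| One missing v-structure | $a\to c\leftarrow b$ | $a\to c\to b$ | $a=\xi,\ b=\eta,\ c=\sigma$ | $1,\ 0$ |
| One extra v-structure | $a\to c\to b$ | $a\to c\leftarrow b$ | $a=b=c=\xi$ | $2,\ 1$ |
| $\tau=1$, covered by $\{a,b\}$ | $u\to b\leftarrow a$, $a\to c\leftarrow b$ | $a\to c\to b\to u$ | $a=\xi,\ u=c=\eta,\ b=\sigma$ | $2,\ 0$ |

Disjoint unions of independent copies attain $\beta(s+t)$ for all $s,t$, and $2\beta\tau$ for all $\tau$. Thus neither constant in Theorem 4.1 can be lowered, and no kind of error can be discounted.

Assuming faithfulness would not help. Positive faithful distributions are dense in a discrete DAG model (Meek, 1995), and all quantities above are continuous in $P$.

### 5.2 A Converse for Bounded Degree

For disjoint sets $T_1,\dots,T_k$ of size at least two, let $P$ be uniform on the binary vectors with even parity on each $T_i$. Then $I(v;Z)=1$ if $v\in T_i$ and $Z\supseteq T_i\setminus\{v\}$ for some $i$, and $I(v;Z)=0$ otherwise. The first term of (1) equals $k$. By acyclicity, at most one node of $T_i$ has all the others as parents. Therefore

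$$\mathrm{KL}(P\|G)=\#\{i:\chi_G(T_i)=0\}.\tag{2}$$

**Proposition 5.1.** *If $G$ and $G'$ have maximum degree at most $\Delta\ge1$, then some binary $P$ is Markov to one of them and has divergence at least $(s+t)/(18\Delta^2)$ from the other.*

*Proof.* Each node lies in at most $2\Delta+3\Delta(\Delta-1)\le3\Delta^2$ errors. Greedy selection gives at least $(s+t)/(9\Delta^2)$ node-disjoint errors.

Each error contains a set on which $\chi_G$ and $\chi_{G'}$ differ. Either it contains a wrong pair, or it is a UT of both graphs and a v-structure of exactly one. One of the graphs has $\chi=1$ on at least half of the selected sets. Apply (2) to those sets. ∎

For every two graphs of bounded degree, the number of wrong SiCL labels therefore equals the worst-case difference in fit on binary data, up to a constant factor.

## 6 Conclusion

We proved that the characterization of Markov equivalence by skeletons and v-structures is stable, with optimal constants and no sparsity assumption. This gives the SiCL loss a statistical meaning even when it is not zero. The stability comes from information inequalities, since the corresponding statement for graph edits is false.

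Three questions remain open. We do not know whether a similar bound holds for ancestral graphs, where (1) is unavailable. We have not determined the best guarantee of a polynomial-time decoder for arbitrary v-tensors. Finally, we have not tested how well the score-based output of Theorem 4.3 trains in practice.

## References

- B. Charpentier, S. Kibler, S. Günnemann. Differentiable DAG sampling. *ICLR*, 2022.
- D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.
- D. M. Chickering. Optimal structure identification with greedy search. *JMLR* 3, 2002.
- M. Frydenberg. The chain graph Markov property. *Scandinavian Journal of Statistics* 17, 1990.
- J. Harviainen, P. Parviainen, V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563, 2026.
- J. Kang, A. Mazumder, G. C. Lembo, A. Taeb. Interpretable confidence regions for causal discovery. arXiv:2611.17771, 2026.
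- B. Kenig. Approximate implication with d-separation. *UAI*, 2021.
- T. Kočka, R. Bouckaert, M. Studený. On characterizing inclusion of Bayesian networks. *UAI*, 2001.
- D. Koller, N. Friedman. *Probabilistic Graphical Models*. MIT Press, 2009.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
- OpenAI. Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math, 2026.
- M. Studený, R. Hemmecke, S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*, 2010.
- O. Svensson. Hardness of vertex deletion and project scheduling. *Theory of Computing* 9, 2013.
- A. Taeb, F. R. Guo, L. Henckel. Model-oriented graph distances via partially ordered sets. arXiv:2511.10625, 2025.
- R. Thompson, H. Zhao, D. M. Steinberg, E. V. Bonilla. Arrow: a foundation model for causal discovery. arXiv:2605.07204, 2026.
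- T. Verma, J. Pearl. Equivalence and synthesis of causal models. *UAI*, 1990.
- J. Wahl, J. Runge. Separation-based distance measures for causal graphs. *AISTATS*, 2025. arXiv:2402.04952.
- J. Zhang, R. Ding, Q. Fu, B. Huang, Z. Deng, Y. Hua, H. Guan, S. Han, D. Zhang. Learning identifiable structures helps avoid bias in DNN-based supervised causal learning. *AISTATS*, 2025. arXiv:2502.10883.

## A1 Theoretical Guarantee

### A1.1 Definitions and Basic Facts

Inside $I(\cdot)$, juxtaposition denotes union. Write $\beta(A)=\sum_{a\in A}\beta_a$. We use only the chain rule and the nonnegativity of conditional mutual information. For disjoint arguments, they give

$$I(A;B\mid C)\le\beta(A),\tag{3}$$

$$\bigl|I(u;v\mid Zp)-I(u;v\mid Z)\bigr|=\bigl|I(p;u\mid Zv)-I(p;u\mid Z)\bigr|\le\beta .\tag{4}$$

For (3), expand over the elements of $A$ and bound the term of $a$ by $\beta_a$. For (4), expand $I(u;vp\mid Z)$ in both orders. By (3), every term below is finite.

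### A1.2 Splitting and Merging

The first lemma allows a different part of a set $A$ to enter each term of the chain rule, while paying for $A$ only once.

**Lemma A1 (Splitting).** *Let $\{c\},R_0,\{v_1\},\dots,\{v_m\},A$ be disjoint. Put $R_j=R_0\cup\{v_1,\dots,v_j\}$. For arbitrary $Y_1,\dots,Y_m\subseteq A$,*

$$I(c;R_mA)\le I(c;R_0)+\sum_{j=1}^mI(c;v_j\mid R_{j-1}Y_j)+\beta(A).$$

*Proof.* The left side equals $I(c;R_0)+\sum_jI(c;v_j\mid R_{j-1})+I(c;A\mid R_m)$. For each $j$,

$$I(c;v_j\mid R_{j-1})\le I(cY_j;v_j\mid R_{j-1})\le I(A;v_j\mid R_{j-1})+I(c;v_j\mid R_{j-1}Y_j).$$

The terms containing $A$ add up to

$$\sum_jI(A;v_j\mid R_{j-1})+I(A;c\mid R_m)=I(A;v_1\cdots v_mc\mid R_0)\le\beta(A).\qquad∎$$

The second lemma reassembles terms whose conditioning sets are nested except on a set $K$.

**Lemma A2 (Merging).** *Let $\{v\},L_0,\{c_1\},\dots,\{c_m\}$ be disjoint. Put $L_j=L_0\cup\{c_1,\dots,c_j\}$, and partition $L_m$ into $M$ and $K$. Suppose $Q_j\subseteq L_{j-1}$ for all $j$, and $Q_j\supseteq M\cap L_{j-1}$ whenever $c_j\in M$. Then*

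$$I(v;L_0)+\sum_{j=1}^mI(v;c_j\mid Q_j)\le I(v;M)+\beta(K).$$

*Proof.* Put $M_j=M\cap L_j$ and $K_j=K\cap L_j$. Order $K$ with $K_0$ first and the remaining elements by index. Let $K_{<a}$ be the set of elements before $a$. Define

$$\Psi_j=I(v;M_j)+\sum_{a\in K_j}I(a;vM_jK_{<a}).$$

Initially,

$$\Psi_0\ge I(v;M_0)+\sum_{a\in K_0}I(a;v\mid M_0K_{<a})=I(v;L_0).$$

If $c_j\in K$, then $\Psi_j-\Psi_{j-1}=I(c_j;vL_{j-1})\ge I(c_j;v\mid Q_j)$.

If $c_j\in M$, then

$$\begin{aligned}\Psi_j-\Psi_{j-1}&=I(v;c_j\mid M_{j-1})+\sum_{a\in K_{j-1}}I(a;c_j\mid vM_{j-1}K_{<a})\\&=I(c_j;vK_{j-1}\mid M_{j-1})\ \ge\ I(c_j;v\mid Q_j),\end{aligned}$$

because $M_{j-1}\subseteq Q_j\subseteq M_{j-1}\cup K_{j-1}$.

Summing shows that the left side of the lemma is at most $\Psi_m$. Finally, $\Psi_m\le I(v;M)+\beta(K)$. ∎

### A1.3 Proof of Theorem 4.1

By (1) and symmetry, it suffices to bound $\Phi(G)-\Phi(G')$ from above. Fix topological orders $<$ of $G$ and $<'$ of $G'$.

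**Common step.** Let $H$ be a spanning subgraph of $G$. For each node $c$, let $A_c\subseteq\{p:p<c\}$ be disjoint from $\mathrm{pa}_H(c)$, with

$$\mathrm{pa}_G(c)\subseteq\mathrm{pa}_H(c)\cup A_c .$$

We choose $H$ and $A_c$ below. Call an edge $v\to c$ of $H$ *reversed* if $c<'v$. Define

$$\begin{aligned}D_v&=\{p\in\mathrm{pa}_H(v):p<'v\},\\ N_v&=\{p<'v:p\text{ is adjacent to }v\text{ in }H\},\\ M_v&=N_v\cap\mathrm{pa}_{G'}(v).\end{aligned}$$

In the order $<$, the set $N_v$ consists of $D_v$ followed by the heads of the reversed edges leaving $v$. For a reversed edge $v\to c$, put

$$Z_{vc}=\{p\in\mathrm{pa}_H(c):p<'v\},\qquad Q_{vc}=Z_{vc}\cup(A_c\cap M_v).$$

Every $p\in Q_{vc}$ satisfies $p<c$ and $p<'v$.

Apply Lemma A1 at each node $c$. Take $R_0=D_c$, list the remaining $H$-parents as $v_1<'\dots<'v_m$, and take $A=A_c$ and $Y_j=A_c\cap M_{v_j}$. Then $R_{j-1}=Z_{v_jc}$, and summing over $c$ gives

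$$\Phi(G)\le\sum_v\Bigl[I(v;D_v)+\sum_{c:\ v\to c\text{ reversed}}I(v;c\mid Q_{vc})\Bigr]+\sum_c\beta(A_c).\tag{5}$$

Two facts about a reversed edge $v\to c$ follow from the definitions.

**(i)** If $p\in Q_{vc}\setminus N_v$, then $p\in Z_{vc}$. Thus $p\to c\leftarrow v$ are edges of $H$, and $p,v$ are non-adjacent in $H$. This triple is not a v-structure of $G'$, since $c<'v$.

**(ii)** If $c\in M_v$, $p\in M_v\setminus Q_{vc}$ and $p<c$, then $p\to v\leftarrow c$ are edges of $G'$. Also $p\notin A_c$, and $p,c$ are non-adjacent in $H$. This triple is not a v-structure of $G$, since $v<c$.

**The bound $2\beta\tau$.** Let $F$ be a minimum cover. Obtain $H$ from $G$ by deleting the edges whose endpoint pairs lie in $F$. Put

$$A_c=\{p<c:\{p,c\}\in F\},\qquad K_v=\{p<'v:\{p,v\}\in F\}.$$

The skeletons of $G$ and $G'$ agree outside $F$. Hence $M_v=N_v$, and this set is disjoint from $K_v$. We claim that

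$$\{p\in M_v:p<c\}\ \subseteq\ Q_{vc}\ \subseteq\ \{p\in M_v:p<c\}\cup K_v.\tag{6}$$

Suppose $p$ violates the first inclusion. By (ii), $\{p,c\}\notin F$ and $p,c$ are non-adjacent in $H$. They are therefore non-adjacent in $G$ and in $G'$. So $p\to v\leftarrow c$ is an error. Its other two pairs are edges of $H$, so $F$ does not cover it, a contradiction.

Suppose $p$ violates the second inclusion. Then $p\notin N_v$ and $\{p,v\}\notin F$. By (i), $p\to c\leftarrow v$ is a v-structure of $G$ and not of $G'$. Again none of its pairs lies in $F$, a contradiction. This proves (6).

Apply Lemma A2 at $v$ with $M=M_v$, $K=K_v$ and $L_0=D_v\cup K_v$. Let $c_1<\dots<c_m$ be the heads of the reversed edges leaving $v$, and take $Q_j=Q_{vc_j}$. The hypotheses hold by (6). Since $I(v;D_v)\le I(v;L_0)$, the bracket in (5) is at most

$$I(v;M_v)+\beta(K_v)\le I\bigl(v;\mathrm{pa}_{G'}(v)\bigr)+\beta(K_v).$$

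As $\sum_c|A_c|=\sum_v|K_v|=\tau$, we obtain $\Phi(G)\le\Phi(G')+2\beta\tau$.

**The bound $\beta(s+t)$.** Now take $H=G$, and put

$$A_c=\{p<c:p,c\text{ are adjacent in }G'\text{ but not in }G\},\qquad K_v=N_v\setminus M_v.$$

Each adjacency of $G'$ alone is counted once by the sets $A_c$. Each adjacency of $G$ alone is counted once by the sets $K_v$. Thus $\sum_c|A_c|+\sum_v|K_v|=s$.

Modify each $Q_{vc}$ one element at a time. Remove every $p\notin N_v$. If $c\in M_v$, also insert every missing $p\in M_v$ with $p<c$. Call the result $Q^*_{vc}$.

By (i), each removal exhibits a v-structure of $G$ alone. For an insertion, (ii) shows that $p,c$ are non-adjacent in $G$ and that $p\notin A_c$. They are therefore non-adjacent in $G'$, so the insertion exhibits a v-structure of $G'$ alone.

In both cases, $c$ is the last node of $\{p,v,c\}$ under $<$, and $v$ is the last under $<'$. Distinct modifications therefore exhibit distinct errors, and there are at most $t$ modifications in total. By (4), replacing every $Q_{vc}$ by $Q^*_{vc}$ changes the right side of (5) by at most $\beta t$.

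Apply Lemma A2 at $v$ with $M=M_v$, $K=K_v$ and $L_0=D_v$. Again let $c_1<\dots<c_m$ be the heads of the reversed edges leaving $v$, and take $Q_j=Q^*_{vc_j}$. Here $L_{j-1}=\{p\in N_v:p<c_j\}$, so the hypotheses hold by construction. Each modified bracket is at most $I(v;\mathrm{pa}_{G'}(v))+\beta(K_v)$. Summing gives $\Phi(G)\le\Phi(G')+\beta(s+t)$. ∎

### A1.4 Proof of Theorem 4.2

Keep the two orders, and define $D_v$ and $Z_{vc}$ with $H=G$. Call $(v,c)$ an *inversion* if $v<c$ and $c<'v$. Put

$$D'_v=\{p\in\mathrm{pa}_{G'}(v):p<v\},\qquad Z'_{vc}=\{p\in\mathrm{pa}_{G'}(v):p<c\}.$$

Expand the parent sets of $G$ in the order $<'$, and those of $G'$ in the order $<$. The chain rule gives

$$\begin{aligned}\Phi(G)&=\sum_vI(v;D_v)+\sum_{\text{inversions adjacent in }G}I(v;c\mid Z_{vc}),\\ \Phi(G')&=\sum_vI(v;D'_v)+\sum_{\text{inversions adjacent in }G'}I(v;c\mid Z'_{vc}).\end{aligned}$$

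We compare the two expressions term by term.

- Both $D_v$ and $D'_v$ lie in $\{p:p<v,\ p<'v\}$. They differ at such a $p$ exactly when $\{p,v\}$ is a wrong pair. Inserting or removing $p$ changes the term by at most $w(\{p,v\})$.
- An inversion adjacent in only one graph is a wrong pair. It contributes at most $w(\{v,c\})$.
- For an inversion adjacent in both graphs, $Z_{vc}$ and $Z'_{vc}$ lie in $\{p:p<c,\ p<'v\}$. For such a $p$, put $T=\{p,v,c\}$. Then $p\in Z_{vc}$ if and only if $\chi_G(T)=1$, and $p\in Z'_{vc}$ if and only if $\chi_{G'}(T)=1$. Inserting or removing $p$ changes the term by at most $w(T)$.

The two orders determine the role of each node in a charged set, so no set is charged twice. The theorem follows from (1). ∎

## A2 Proof of Proposition 3.1

The skeletons differ only in $\{a,b\}$. In both graphs, the v-structures are exactly $a\to c_i\leftarrow p_j$ for $j\le i$. Thus $s=1$ and $t=0$.

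**Part 1.** Let $f(T)=1$ if $\{a,b\}\subseteq T$ and $|T|$ is even, and let $f(T)=0$ otherwise. Define

$$\Gamma(G)=\sum_v\bigl[f(\mathrm{pa}_G(v)\cup\{v\})-f(\mathrm{pa}_G(v))\bigr].$$

If $u\to v$ is covered and $Z=\mathrm{pa}_G(u)$, the terms of $u$ and $v$ sum to $f(Z\cup\{u,v\})-f(Z)$. Reversing the edge leaves this unchanged. By Chickering (1995), $\Gamma$ is constant on each MEC.

Each term lies in $[-1,1]$, so replacing one parent set changes $\Gamma$ by at most 2. In $G'_r$, no node together with its parents contains both $a$ and $b$, so $\Gamma(G'_r)=0$. In $G_r$, each of $b,c_1,\dots,c_r$ contributes 1 and the other nodes contribute 0. Hence $\Gamma(G_r)=r+1=d/2$, and at least $d/4$ replacements are needed.

**Part 2.** We use the standard one-time-pad construction in $r$ independent layers. Layer $i$ has independent fair bits $\xi_i,\eta_i,\zeta_{1i},\dots,\zeta_{ii}$. In this layer:

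- $a$ holds $\xi_i$, and $b$ holds $\eta_i$;
- $p_j$ holds $\zeta_{ji}$ for $j\le i$;
- $c_i$ holds $\xi_i\oplus\eta_i\oplus\zeta_{1i}\oplus\dots\oplus\zeta_{ii}$;
- $p_{i+1}$ holds $\eta_i$, if $i<r$.

Each variable is the tuple of bits that its node holds. It is a function of its parents in $G_r$ and of fresh randomness, so $P$ is Markov to $G_r$. All mutual informations add over layers.

Layer $i$ contributes 1 to $I(a;b\mid Z)$ if $Z\supseteq\{p_1,\dots,p_i,c_i\}$ and either $i=r$ or $p_{i+1}\notin Z$. Otherwise it contributes 0. No $Z$ meets this condition for two layers, so $w(\{a,b\})=1$.

Layer $i$ contributes to $\Phi(G_r)$ one bit at $c_i$, and one more at $p_{i+1}$ if $i<r$. In $G'_r$, both terms vanish, because $b$ is a parent of neither node and $a$ is not a parent of $p_{i+1}$. The only contribution to $\Phi(G'_r)$ is one bit at $b$ if $i<r$. Each layer thus loses exactly one bit, and $\mathrm{KL}(P\|G'_r)=r$. ∎

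**Discussion.** In this example $\beta=r$, so Theorem 4.1 holds with equality. The dependence between $a$ and $b$ is created by each $c_i$ and destroyed by the next $p_{i+1}$. It never exceeds one bit, but each cycle uses up one bit of $a$. Lemmas A1 and A2 account for this consumption.

## A3 Details about Post-Processing

We prove the three parts of Theorem 4.3.

**Part 1.** For an acyclic orientation $O$ of $\hat S$, consider the UTs on which $O$ disagrees with $\hat V$. Let $\kappa(O)$ be the least size of a set of pairs such that each of these UTs contains one of the pairs. The decoder returns a minimizer $\hat G$ of $\kappa$.

Let $F_0$ consist of the wrong pairs of $\hat S$ and one pair from each mislabeled common UT. Then $|F_0|\le e$. Every UT of $\hat S$ containing no pair of $F_0$ is common and correctly labeled.

Orient $\hat S$ by a topological order of $G$. This orientation agrees with $\hat V$ on all such UTs, so $\kappa(\hat G)\le e$. Let $F_1$ attain $\kappa(\hat G)$. Then $F_0\cup F_1$ is a cover for $G$ and $\hat G$, so $\tau\le2e$. Theorem 4.1 gives $\mathrm{KL}(P\|\hat G)\le4\beta e$.

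**Part 2.** Take a loopless digraph whose minimum feedback vertex set has size $\varphi$. Build a digraph $J$ with two *core* nodes $x^-,x^+$ for each vertex $x$. Its core edges are $x^-\to x^+$ for every vertex $x$, and $x^+\to y^-$ for every arc $xy$. Give each core node $v$ a private leaf parent $\ell_v$.

The skeleton of $J$ has no triangles. Let $\hat S$ be this skeleton, and let $\hat V$ mark the colliders of $J$.

Obtain $G$ from $J$ by deleting $x^-\to x^+$ for each $x$ in a minimum feedback vertex set. Then $G$ is a DAG. Every common UT is labeled correctly, so $e=\varphi$.

Run the decoder on $(\hat S,\hat V)$. Among the core edges of $J$ that $\hat G$ reverses, choose a maximal matching, of size $\mu$. Every directed cycle of $J$ contains a reversed core edge, and hence an endpoint of the matching. These endpoints yield a feedback vertex set of the original digraph of size at most $2\mu$.

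At least $\mu-\varphi$ matched edges $u\to v$ belong to $G$. Their triples $\{u,v,\ell_v\}$ are disjoint, with $\chi_G=1$ and $\chi_{\hat G}=0$. By (2), the parity distribution on these triples is Markov to $G$ and satisfies $\mathrm{KL}(P\|\hat G)\ge\mu-\varphi$. The assumed guarantee gives $\mu-\varphi\le C\varphi$. The feedback vertex set therefore has size at most $(2C+2)\varphi$.

**Part 3.** Consider a common UT $i-k-j$ that is a v-structure of exactly one of $G$ and $\hat G$.

- If it is a v-structure of $G$, then $\theta_k\le\max\{\theta_i,\theta_j\}$. So $U_{kij}\le1/2$, and the loss is at least 1.
- If it is a v-structure of $\hat G$, then $\theta_k\ge\max\{\theta_i,\theta_j\}$. So $U_{kij}\ge1/3$, and the loss is at least $\log(3/2)>1/2$.

The wrong pairs, together with one pair from each such UT, form a cover of size at most $2\mathcal L$. Theorem 4.1 gives $\mathrm{KL}(P\|\hat G)\le4\beta\mathcal L$.

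For the last claim, let $\theta^*_v$ be the latest position of $v$ in any topological order of any member of the MEC. This vector depends only on the MEC and is equivariant.

If $i\to k\leftarrow j$ is a v-structure, then $k$ follows $i$ and $j$ in all these orders. Hence $\theta^*_k>\max\{\theta^*_i,\theta^*_j\}$. For any other UT $i-k-j$, take an order in which $k$ has position $\theta^*_k$. One of $i,j$ follows $k$ in that order, so $\theta^*_k<\max\{\theta^*_i,\theta^*_j\}$.

With $\theta=\lambda\theta^*$ and $\lambda\to\infty$, the prediction on every UT of $G$ converges to its label. ∎
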